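# Constant-Factor Optimal Regret in Average Reward MDPs without Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Published algorithms for average-reward Markov decision processes (MDPs) match the regret lower bound $\sqrt{\mathrm{sp}(h^*)SAT}$ only up to logarithmic factors. We give a polynomial-time algorithm that is told neither the bias span nor the horizon. Its expected regret is $\mathrm O(\sqrt{(1+\mathrm{sp}(h^*))SAT})$, with no logarithm, plus a term that does not depend on $T$. The same algorithm adapts to an unknown variance parameter that can be much smaller than the span. The method also covers unbounded rewards with an unknown third moment. Its main subroutine, **C**apped **M**ultiplier **V**alue **I**teration (`CMVI`), lets a state enlarge its exploration bonus in exchange for a lower cap on its value.

## 1 Introduction

A learner in an average-reward MDP follows a single trajectory, and its regret compares the collected rewards with the optimal gain. Jaksch et al. (2010, Theorem 5) proved the reference lower bound. For $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, every algorithm has expected regret at least $0.015\sqrt{DSAT}$ on some MDP with $S$ states, $A$ actions and diameter $D$. The optimal bias satisfies $\mathrm{sp}(h^*)\le D$, so the rate to aim for is $\sqrt{HSAT}$, where $H=1+\mathrm{sp}(h^*)$.

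Boone and Zhang (2024) were the first to approach this rate with a method that is tractable and does not know $H$. For $T\ge H^5$, their algorithm `PMEVI-DT` has regret
$$\mathrm O\Big(\sqrt{HSAT\log\tfrac{SAT}\delta}\Big)+\mathrm O\Big(HS^{5/2}A^{3/2}T^{9/20}\log^2\tfrac{SAT}\delta\Big)$$
and runs in time $\mathrm O(DS^3AT)$. Zamir, Zurek and Chen (2026) reduced the second term to $\widetilde{\mathrm O}(H^2S^3A)$. They also showed that ignorance of $H$ has a cost, namely an additive term of order $H^2SA$.

Whether this ignorance also affects the *leading* term cannot be read from bounds that carry logarithms, because a price of adaptation could well be logarithmic. This leads to the following question.

> ***Can a tractable algorithm with no prior knowledge come within a constant factor of the lower bound?***

**Contributions.** We show that it can.

**Theorem 1 (Informal).** *There is an algorithm, whose only input is the state-action space, such that for every weakly communicating MDP and every $T$,*
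$$\mathbf E[\mathrm{Reg}(T)]\le C\sqrt{(1+\nu)SAT}+CH^2SA\log^8(2HSA).$$
*Here $C$ is an absolute constant and $\nu\le2H$ is a variance parameter of the MDP. The running time is $\widetilde{\mathrm O}(S^2AT)$. A version that is given $T$ and $\delta$ has leading term $C\sqrt{(1+\nu)SAT\log(e/\delta)}$ with probability $1-\delta$.*

This improves the theorem of Boone and Zhang in its leading term, its second term and its time complexity. Three kinds of prior knowledge turn out to be worth at most a constant factor in the leading term:

1. the span and the horizon;
2. the variance, which replaces the span when it is smaller;
3. the range of the rewards, which need not be bounded (Corollary 6).

We do not optimize the constants or the logarithms of the additive term.

**Related works.** Span-dependent bounds start with Bartlett and Tewari (2009) and were made tractable by Fruit et al. (2018). Table 1 lists the closest results. The logarithm was removed for bandits by Audibert and Bubeck (2009), and for episodic MDPs by Zamir, Boone, Zurek and Chen (2026).

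**Table 1.** Regret bounds for average-reward MDPs. Additive terms are given up to logarithms.

| Algorithm | Leading term | Additive term | Tractable | Needs $H$ |
|---|---|---|---|---|
| `EBF` (Zhang and Ji, 2019) | $\widetilde{\mathrm O}(\sqrt{HSAT})$ | polynomial, $\mathrm o(\sqrt T)$ | no | yes |
| `PMEVI-DT` (Boone and Zhang) | $\sqrt{HSAT\log(SAT)}$ | $HS^{5/2}A^{3/2}T^{9/20}$ | yes | no |
| `FOCUS` (Zamir, Zurek and Chen) | $\widetilde{\mathrm O}(\sqrt{SA\cdot\text{total variance}})$ | $HS^2A$ | yes | yes |
| `FOCUS`, prior-free | $\widetilde{\mathrm O}(\sqrt{HSAT})$ | $H^2S^3A$ | yes | no |
| `CMVI-DT` (**this work**) | $\sqrt{(1+\nu)SAT}$ | $H^2SA$ | yes | no |

Several of our tools are borrowed.

- Confidence levels that shrink as data accumulate come from Audibert and Bubeck (2009), and monotone variance bonuses from Zhang, Ji and Du (2021).
- The split into first and second order errors around $h^*$ follows Zhang and Ji (2019) and Boone and Zhang (2024). The latter also use a value cap that grows with $T$.
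- Discounting as a planning device follows Wei et al. (2020) and Zamir, Zurek and Chen (2026).
- The leave-one-out argument is that of Agarwal et al. (2020). The union bound over doubling orders is that of Zhang et al. (2024).
- The choice among scales resembles the penalized model selection of Maillard et al. (2013). Reward truncation is as in Bubeck et al. (2013).

The additional ingredients are the capped multipliers (Section 3.2), the test that budgets them (Section 3.3), and a decoupling inequality based on hypercontractivity (Lemma 12).

## 2 Preliminaries

The state-action space $\mathcal X=\bigcup_{s\in\mathcal S}\{s\}\times\mathcal A(s)$ has size $K\le SA$. The letter $C$ denotes absolute constants that may change from line to line.

**Infinite-horizon MDP.** Playing $x\in\mathcal X$ produces a reward and a next state $(R,S')\in[0,1]\times\mathcal S$, whose joint law depends only on $x$. The mean reward is $r(x)$ and the law of $S'$ is $p(x)$. The pair played at time $t$ is $X_t=(S_t,A_t)$ and its reward is $R_t$. We write $\mathbf V(q,f)$ for the variance of $f$ under $q$.

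**Bellman gaps and regret.** Given $g^*\in[0,1]$ and $h^*\in\mathbf R^{\mathcal S}$, put
$$\Delta(s,a):=g^*+h^*(s)-r(s,a)-p(s,a)h^*,\qquad\mathrm{Reg}(t):=tg^*-\sum\nolimits_{i<t}R_i .$$
We call $(g^*,h^*)$ a *$\zeta$-solution* if $\Delta\ge0$ and $\min_a\Delta(s,a)\le\zeta$ for every $s$. In a weakly communicating MDP, the optimal gain and bias form a $0$-solution (Puterman, 1994). Positive values of $\zeta$ are needed only for Corollary 6. We normalize $\max h^*=0$, and from now on $H$ is any number with $H\ge1+\mathrm{sp}(h^*)$.

**Variance rate.** Let $y^*:=R+h^*(S')$, and let $\sigma^2(x)$ be its variance when $x$ is played. A number $\nu>0$ is a *variance rate* if there is $\phi:\mathcal S\to[0,H^2]$ such that
$$\sigma^2(s,a)\le\nu+H\Delta(s,a)+p(s,a)\phi-\phi(s)\qquad\text{for all }(s,a).\tag{1}$$
In words, $\nu$ bounds the long-run variance per step of a learner with small gaps.

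**Lemma 2.** *Every positive $\nu\ge\min\{2g^*H,\ \max_x\sigma^2(x)\}$ is a variance rate.*

We therefore always assume $\nu\le2H$.

## 3 Algorithm `CMVI-DT`

The inputs are a horizon $T\ge2$, a confidence $\delta\in(0,1]$ and a value cap $c$. Corollary 5 sets all three without any knowledge of the model. Define
$$\iota:=\log\frac e\delta,\quad L:=\lceil12\log T\rceil,\quad N:=\frac T{K\iota},\quad\gamma:=1-\frac KT,\quad\lambda_0:=\frac1{128c},\quad\Gamma:=cK\iota^2L^3 .$$
We assume $c\ge8L$ and $\Gamma\le T$. Otherwise Theorem 4 is void or trivial, and the algorithm plays arbitrarily. Note that $e^{-\iota L}\le\delta T^{-11}$.

Let $\Lambda:=\{2^{-i}\lambda_0:0\le i\le L\}$. A *scale* is a power of two $\epsilon\in[1/T,1]$. It represents a guess of the regret per step. A *target* of scale $\epsilon$ is a multiple of $\epsilon$ in $[-1,1]$. It represents a guess of $g^*$.

### 3.1 Blocks and indices

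The observations of each pair are cut into consecutive *stages*. Stage $j\ge1$ consists of two *blocks* of $n=2^{j-1}$ observations each. A pair is *at stage $j$* when it has completed exactly $j$ stages. It is played at most $4n$ times at stage $j\ge1$, and at most twice at stage $0$. No pair goes beyond stage $J:=\lfloor\log_2T\rfloor$.

For a block and a function $y$ of $(R,S')$, write $\hat{\mathbf E}y$ and $\hat{\mathbf V}(y)$ for the mean and variance under the block's empirical law. Put
$$\hat F_\lambda(y):=\hat{\mathbf E}y+\lambda\hat{\mathbf V}(y).$$
We write $F_\lambda(y)$ for the same expression under the true law of the pair.

In each episode, every pair selects one of the two blocks of its last completed stage with a fresh fair coin. For a scale $\epsilon$, a vector $v$ and a *multiplier* $m\in\{1,\dots,L\}$, the index of $x$ is computed on the selected block:
$$Q^m_v(x):=\min_{\lambda\in\Lambda}\Big\{\hat F_\lambda\big(R+\gamma v(S')\big)+\frac{32m\iota\,\ell_\epsilon(\lambda)}{\lambda n}\Big\}+\frac{2\iota L}{\lambda_0n},\qquad\ell_\epsilon(\lambda):=1+\log_+(\lambda\epsilon N).$$
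At stage $0$ the index is $+\infty$.

### 3.2 Capped multiplier value iteration (`CMVI`)

With $m=1$ the index is nearly optimistic on average, but not at all states simultaneously. The learner could then settle at the very state where the optimal action is most underestimated. Using a large $m$ everywhere would bring the logarithm back. We instead let a pair use the multiplier $m$ on condition that its value does not exceed $c/m$. Large multipliers are then spent only at states from which the target looks out of reach.

For a target $g$ and $v\in[0,c]^{\mathcal S}$, define
$$q_v(x):=\max_{1\le m\le L}\Big(\min\Big\{\frac cm,\ Q^m_v(x)-g\Big\}\Big)_+,\qquad\mathfrak Lv(s):=\max_{a\in\mathcal A(s)}q_v(s,a).$$
The subroutine $\texttt{CMVI}(\epsilon,g)$ applies $\mathfrak L$ to the zero vector $\lceil(2T/K)\log T\rceil$ times.

**Proposition 3.** *The operator $\mathfrak L$ is a monotone $\gamma$-contraction of $[0,c]^{\mathcal S}$ in sup norm. Let $v=\texttt{CMVI}(\epsilon,g)$.*

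1. *The vector $v$ is within $1/T$ of the fixed point of $\mathfrak L$.*
2. *If $v(s)>0$ and $a$ maximizes $q_v(s,\cdot)$, then $g+v(s)\le Q_v^m(s,a)$ for some $m\le\min\{L,c/v(s)\}$.*
3. *If $g=-1$, the fixed point is the constant $c$.*

### 3.3 Choosing the target and the scale

A vector $u$ is *balanced* if $u>0$ and $\sum_{(s,a)\in\mathcal X}(c/u(s))^4\le32K$. This keeps the multipliers bounded on average.

> **Algorithm 1:** `CMVI-DT`$(T,\delta,c)$
>
> Initially every scale $\epsilon$ is active, with target $g_\epsilon=1$, record $u_\epsilon\equiv c$ and optimistic regret $B_\epsilon=0$. In each episode:
>
> 1. Toss the coins that select the blocks.
> 2. For every active scale, set $v_\epsilon\gets\texttt{CMVI}(\epsilon,g_\epsilon)$ and $u_\epsilon\gets\min(u_\epsilon,v_\epsilon)$.
> 3. If $u_\epsilon$ is not balanced, declare $g_\epsilon$ *rejected*. A lower target $g$ counts as rejected when $\texttt{CMVI}(\epsilon,g)$ is not balanced. Find by bisection a non-rejected $g<g_\epsilon$ such that $g+\epsilon$ is rejected. Set $g_\epsilon\gets g$ and $u_\epsilon,v_\epsilon\gets\texttt{CMVI}(\epsilon,g)$.
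> 4. Choose the active scale $\epsilon$ that maximizes $g_\epsilon-\epsilon$.
> 5. Play greedily for $q_{v_\epsilon}$, adding $g_\epsilon-R_t$ to $B_\epsilon$ at each step. Stop when a pair completes a stage (DT), or when $B_\epsilon>6\epsilon T$. In the second case, deactivate $\epsilon$.

By Proposition 3, the target $-1$ is never rejected, so the bisection succeeds. The scale $1$ is never deactivated. There are at most $KJ+J+1\le KL$ episodes.

## 4 Regret guarantees

**Theorem 4 (Main result).** *Let $(g^*,h^*)$ be a $\zeta$-solution with variance rate $\nu$, and assume $c\ge8HL$. From any initial state, `CMVI-DT`$(T,\delta,c)$ satisfies*
$$\max_{t\le T}\mathrm{Reg}(t)\le C\Big(\sqrt{\nu KT\iota}+cK\iota^2L^3+\zeta T\Big)$$
*with probability $1-\delta$, and also in expectation. It uses $\widetilde{\mathrm O}(SKT)$ arithmetic operations.*

The algorithm never uses $\nu$, and $c$ affects only the second term. Hence $c$ can be taken large.

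**Corollary 5 (No prior knowledge).** *Let the MDP be weakly communicating, and take $c=\sqrt{T/K}/(\iota^2L^3)$.*

1. *If $T\ge64H^2K\iota^4L^8$, then $\mathrm{Reg}(T)\le C\sqrt{(1+\nu)KT\iota}$ with probability $1-\delta$ and in expectation.*
2. *Run the algorithm with $\delta=1$ on successive horizons $2,4,8,\dots$ Then, for every $T$,*
$$\mathbf E[\mathrm{Reg}(T)]\le C\sqrt{(1+\nu)KT}+CH^2K\log^8(2HK).$$

**Corollary 6 (Unbounded rewards).** *Let the MDP be weakly communicating, with real rewards such that $\mathbf E|R|^3\le M^3$ at every pair, for some $M\ge1$. An algorithm that is given $T$, but neither $M$ nor $\mathrm{sp}(h^*)$, achieves*
$$\mathbf E[\mathrm{Reg}(T)]\le C\sqrt{M(M+\mathrm{sp}(h^*))KT}+CM(M+\mathrm{sp}(h^*))^2KL^8.$$

The rest of this section derives Theorem 4 from four lemmas, which are proved in the appendix.

**Notations.** Fix a scale $\bar\epsilon$ such that
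$$\bar\epsilon T\ge C_1\big(\sqrt{\nu KT\iota}+\Gamma+\zeta T\big),\tag{2}$$
where $C_1\ge4$ is a large absolute constant. The constants $C$ below do not depend on $C_1$. If no scale satisfies (2), the theorem follows from $\mathrm{Reg}(t)\le T$. Failure probabilities are expressed in terms of
$$\varrho:=\delta\Big(\frac\nu{N\bar\epsilon^2}+\frac{cL}{N\bar\epsilon}\Big)\ge\frac\delta T .$$

To a block of size $n$ of a pair $x$ we attach two statistics.

- The first is $\xi$, the least $z\ge0$ with $|\hat{\mathbf E}y^*-\mathbf Ey^*|\le\sigma(x)\sqrt{2z/n}+Hz/n$, truncated at $\iota L$. Bernstein's inequality gives $\mathbf P(\xi>z)\le2e^{-z}$.
- The second is $\mathrm{dev}(f):=n\lambda_0\big(\hat F_{2\lambda_0}(f)-F_{4\lambda_0}(f)\big)_+$, defined for $f:\mathcal S\to[0,2c]$.

At step $t$, let $\epsilon_t,g_t,v_t$ be the scale, target and vector in use. Put $f_t:=v_t-h^*\in[0,2c]^{\mathcal S}$ and $\sigma_t:=\sigma(X_t)$. Let $m_t$ be the multiplier given by Proposition 3(2). The quantities $n_t$, $\xi_t$ and $\mathrm{dev}_t:=\mathrm{dev}(f_t)$ refer to the selected block of $X_t$. Sums involving them omit the steps at stage $0$. The *first order error* is
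$$e_t:=\min_{\lambda\in\Lambda}\Big\{5\lambda\sigma_t^2+\frac{32m_t\iota\,\ell_{\epsilon_t}(\lambda)+\xi_t}{\lambda n_t}\Big\}.$$

For a scale $\eta$, let $\mu(\eta)$ be the largest $\mu\in\Lambda$ with $\mu\nu\le\eta/256$. It exists because $\nu\le c$. Either $\mu(\eta)=\lambda_0$ or $\mu(\eta)>\eta/(512\nu)$. Let $\eta_t$ be the largest scale that is at most $\max\{\epsilon_t,g_t-g^*\}$, and put $\mu_t:=\mu(\eta_t)$. A step is *regular* if $\epsilon_t\ge\bar\epsilon$ and $g_t\ge g^*-2\epsilon_t$.

**Lemma 7 (Optimism).** *With probability $1-C\varrho$, we have $g_{\bar\epsilon}\ge g^*-2\bar\epsilon$ at all times.*

**Lemma 8 (First order error).** *With probability $1-C\varrho$,*
$$\sum\nolimits_{t\text{ regular}}(e_t-6\mu_t\sigma_t^2)_+\le C\big(\sqrt{\nu KT\iota}+\Gamma\big)+\bar\epsilon T/100 .$$

**Lemma 9 (Second order error).** *With probability $1-C\varrho$, we have $\sum_t\mathrm{dev}_t/(\lambda_0n_t)\le C\Gamma$.*

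**Lemma 10 (Navigation error).** *Let $\varphi_i:\mathcal S\to[0,2c]$ be constant over each episode and determined at its start. With probability $1-\delta/T$, the following holds for all $t\le T$ and all numbers $\alpha_i,\beta_i\ge0$. If $\alpha_i+\varphi_i(S_i)\le F_{4\lambda_0}(\varphi_i)+\beta_i$ for every $i<t$, with $F$ taken at $X_i$, then*
$$\sum\nolimits_{i<t}\alpha_i\le2\sum\nolimits_{i<t}\beta_i+35cK\iota L.$$

**Proof of Theorem 4.** The running time is treated in Appendix A.2.

(**STEP 1**) *One step of play.* Put $\alpha_t:=(g_t-g^*)_++\Delta(X_t)$. We have $R+\gamma v_t(S')\le y^*+f_t(S')$. The function $\hat F_\lambda$ is monotone (Appendix A.2) and satisfies
$$\hat F_\lambda(y+f)\le\hat F_{2\lambda}(y)+\hat F_{2\lambda}(f).\tag{3}$$
Insert this in Proposition 3(2), and bound $\hat F_{2\lambda}(y^*)$ with Lemma 11(1). Since $\mathbf Ey^*=g^*+h^*(S_t)-\Delta(X_t)$, we obtain
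$$\alpha_t+f_t(S_t)\le F_{4\lambda_0}(f_t)+(g^*-g_t)_++6\mu_t\sigma_t^2+e'_t,\tag{4}$$
where
$$e'_t:=(e_t-6\mu_t\sigma^2_t)_++\frac{\mathrm{dev}_t+3\iota L}{\lambda_0n_t}.$$
At stage $0$, (4) holds trivially with $e_t':=3c$.

(**STEP 2**) *Collecting the errors.* Let $U_i:=r(X_i)+p(X_i)h^*-R_i-h^*(S_{i+1})$. For $\epsilon\ge\bar\epsilon$, define
$$W_\epsilon:=\max_{0\le t\le T}\sum_{i<t:\ \epsilon_i=\epsilon}\big(U_i-\mu(\epsilon)\sigma_i^2\big),\qquad E_\epsilon:=W_\epsilon+35cK\iota L+\sum_{i\text{ regular}:\ \epsilon_i=\epsilon}e'_i .$$
Lemma 14 gives $\mathbf E(W_\epsilon-\iota/\mu(\epsilon))_+\le\delta/\mu(\epsilon)$. Moreover $\sum_{\epsilon\ge\bar\epsilon}1/\mu(\epsilon)\le C(\nu/\bar\epsilon+cL)$. By Markov's inequality and (2), with probability $1-C\varrho$,
$$\sum\nolimits_{\epsilon\ge\bar\epsilon}W_\epsilon\le C\big(\sqrt{\nu KT\iota}+\Gamma\big)+\bar\epsilon T/100.$$
Add Lemmas 8 and 9, and use $\sum_t1/n_t\le4KJ$. For $C_1$ large enough, this gives
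$$25\sum\nolimits_{\epsilon\ge\bar\epsilon}E_\epsilon\le\bar\epsilon T.\tag{5}$$

(**STEP 3**) *Optimistic regret of one scale.* Fix $\epsilon\ge\bar\epsilon$ and a time $t$ before which all steps of scale $\epsilon$ are regular. The sums below run over these steps, and $\Sigma:=\sum\mu_i\sigma_i^2$.

We apply Lemma 10 twice, with $\varphi_i=0$ on the other steps. First take $\varphi_i=\mu_i\phi$, using (1). Then take $\varphi_i=f_i$, using (4). Since $\mu_i\nu+\mu_iH\Delta(X_i)\le(\epsilon+\alpha_i)/256$, we get
$$\Sigma\le\tfrac1{128}\sum(\epsilon+\alpha_i)+E_\epsilon,\qquad\sum\alpha_i\le2\sum(g^*-g_i)_++12\Sigma+2E_\epsilon .$$
Together these give
$$\sum\alpha_i\le2\sum(g^*-g_i)_++\tfrac1{10}\sum(\epsilon+\alpha_i)+14E_\epsilon.$$

Next, $g_i-R_i\le\alpha_i+U_i+h^*(S_{i+1})-h^*(S_i)$. Telescoping within episodes shows that $B_\epsilon\le\sum\alpha_i+\Sigma+E_\epsilon$ at time $t$. Two bounds follow.

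- **(a)** Regularity gives $(g^*-g_i)_+\le2\epsilon$. Hence $B_\epsilon\le5\epsilon T+25E_\epsilon$.
- **(b)** If all these steps have $g_i\ge g^*+\epsilon/2$, then $\epsilon+\alpha_i\le3\alpha_i$. Hence $\sum\alpha_i\le20E_\epsilon$ and $B_\epsilon\le25E_\epsilon$.

(**STEP 4**) *Combining the scales.* By Lemma 7, all steps of scale $\bar\epsilon$ are regular. By (a) and (5), this scale is never deactivated. The selection rule therefore gives $g_t-\epsilon_t\ge g^*-3\bar\epsilon$ at every step. In particular, (b) applies to every scale $\epsilon\ge8\bar\epsilon$. The other scales satisfy $B_\epsilon\le6\epsilon T+1\le7\epsilon T$ by construction. Thus, at every time $t$,
$$\mathrm{Reg}(t)\le3\bar\epsilon T+\sum\nolimits_\epsilon B_\epsilon\le3\bar\epsilon T+56\bar\epsilon T+\bar\epsilon T=60\bar\epsilon T .$$
Lemma 10 was used at most $2L$ times, and $L\delta/T\le\varrho$. So this bound holds with probability $1-C\varrho$.

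Let $\epsilon_0$ be the least scale satisfying (2). For $\bar\epsilon=\epsilon_0$ we have $C\varrho\le\delta$ once $C_1$ is large, which proves the high-probability bound. For the expectation, sum the tail bound over the scales $\bar\epsilon\ge\epsilon_0$:
$$\mathbf E\max_{t\le T}\mathrm{Reg}(t)\le60\epsilon_0T+C\sum_{\bar\epsilon\ge\epsilon_0}K\iota\Big(\frac\nu{\bar\epsilon}+cL\Big)\le C\epsilon_0T.\qquad\blacksquare$$

# Appendix

We realize the process by drawing an independent i.i.d. sequence of observations for each pair in advance. The $i$-th visit to a pair reveals its $i$-th observation. All blocks of stages $1,\dots,J$ are then defined and independent, whether or not the learner reaches them.

## A Construction of `CMVI-DT`

### A.1 Proof of Lemma 2, variance rates

The choice $\phi=0$ gives the rate $\max_x\sigma^2(x)$. For the other rate, let $z:=1-h^*\in[1,H]^{\mathcal S}$ and $\phi:=z^2$. The variable $1-y^*=z(S')-R$ lies in $[0,z(S')]$, and its mean is at least $z(s)-g^*\ge0$. Therefore
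$$\sigma^2(s,a)\le p(s,a)\phi-(z(s)-g^*)^2\le p(s,a)\phi-\phi(s)+2g^*H.\qquad\blacksquare$$

### A.2 Proof of Proposition 3 and time complexity

The derivative of $\hat F_\lambda$ in its $i$-th observation is $(1+2\lambda(y_i-\hat{\mathbf E}y))/n$. For $\lambda\le4\lambda_0$, it is nonnegative on the convex set $\{\mathrm{sp}(y)\le16c\}$. This set contains every argument used in the paper. So $\hat F_\lambda$ is monotone. It commutes with the addition of constants, hence it is $1$-Lipschitz in sup norm. The same holds for $F_\lambda$.

Maxima and minima preserve these properties. So each $q_v(x)$ is monotone and $\gamma$-Lipschitz in $v$, and so is $\mathfrak L$. The iteration error is at most $c/T^2\le1/T$, which gives (1). The iterates increase from $0$, so $v\le\mathfrak Lv$, which gives (2). For $v\equiv c$ we have $Q^1_v+1\ge\gamma c+1\ge c$, which gives (3).

For each block, store the number of transitions and the sum of rewards for each next state, together with the sum of squared rewards. One application of $\mathfrak L$ then costs $\mathrm O(K(S+L^2))$. There are at most $KL$ episodes. Each makes $\mathrm O(L^2)$ calls to `CMVI`, and each call has $\mathrm O(TL/K)$ iterations. The total is $\widetilde{\mathrm O}(SKT)$. $\blacksquare$

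### A.3 Concentration on one block

**Lemma 11.**

1. *With probability $1-C\delta/T$, every block and every $\lambda\in\Lambda$ satisfy*
$$\hat F_{\lambda/2}(y^*)-\mathbf Ey^*\ge\frac{\lambda\sigma^2}8-\sigma\sqrt{\frac{2\xi}n}-\frac{2H\iota L}n,\qquad\hat F_{2\lambda}(y^*)-\mathbf Ey^*\le5\lambda\sigma^2+\frac\xi{\lambda n}+\frac{2H\iota L}n.$$
2. *For a fixed $f:\mathcal S\to[0,2c]$, we have $\mathbf Ee^{\mathrm{dev}(f)}\le2$. Moving $f$ by $2/T$ in sup norm changes $\mathrm{dev}(f)$ by at most $1$.*

*Proof.* (1) Let $X:=y^*-\mathbf Ey^*$, so that $|X|\le H$. Apply Lemma 13 with $z=\iota L$ to $X$ and to $X^2$, on all $2KJ$ blocks. This gives
$$|\hat{\mathbf E}X|\le\sigma\sqrt{2\xi/n}+H\iota L/n,\qquad|\hat{\mathbf E}X^2-\sigma^2|\le\sigma^2/2+2H^2\iota L/n.$$
Also $(\hat{\mathbf E}X)^2\le H|\hat{\mathbf E}X|\le\sigma^2/4+3H^2\iota L/n$. Hence
$$\sigma^2/4-5H^2\iota L/n\le\hat{\mathbf V}(y^*)\le2\sigma^2+2H^2\iota L/n.$$
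Conclude with $\lambda H\le1/4$ and $\sigma\sqrt{2\xi/n}\le\lambda\sigma^2+\xi/(\lambda n)$.

(2) Let $X:=f(S')-pf$ and $Y:=X+2\lambda_0X^2$. Then $\hat F_{2\lambda_0}(f)\le pf+\hat{\mathbf E}Y$, with $Y^2\le2X^2$ and $\lambda_0|Y|\le1$. The inequality $e^z\le1+z+z^2$, valid for $z\le1$, gives $\mathbf Ee^{\lambda_0Y}\le\exp(4\lambda_0^2\mathbf V(p,f))$. By independence,
$$\mathbf E\exp\big(n\lambda_0(\hat F_{2\lambda_0}(f)-F_{4\lambda_0}(f))\big)\le1.$$
This proves the first claim. The second holds because $\mathrm{dev}$ is $2n\lambda_0$-Lipschitz and $n\le T$. $\blacksquare$

## B Analysis of the capped multiplier operator: Proof of Lemma 7

In this section $\epsilon=\bar\epsilon$. By (2), both $\zeta$ and $(1-\gamma)c$ are at most $\epsilon/4$. For each state $s$, fix a pair $x_s=(s,a)$ with $\Delta(x_s)\le\zeta$. Let $P$ be the matrix with rows $p(x_s)$. We build lower bounds on the fixed point of $\mathfrak L$ that are valid in all episodes at once.

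(**STEP 1**) *Local deficits.* Fix $m\le L$, and put $b_\lambda:=32m\iota\,\ell_\epsilon(\lambda)$. With $\sigma=\sigma(x_s)$, define
$$Z(s):=\max_{\lambda\in\Lambda}\ \max_{\text{blocks of }x_s}\Big(\sigma\sqrt{\frac{2\xi}n}-\frac{\lambda\sigma^2}8-\frac{b_\lambda}{\lambda n}\Big)_+ .$$
By the AM-GM inequality, each term is at most $\lambda\sigma^2\xi$. In particular $Z(s)\le T$. Write $\theta:=\lambda\sigma\sqrt n$. A term vanishes unless $\sqrt{2\xi}>\theta/8+b_\lambda/\theta$, and this implies
$$\xi>\xi_0:=b_\lambda/8+\theta^2/128+\theta^{-2}.$$

We have $\mathbf E[\xi\mathbf 1(\xi>\xi_0)]\le Ce^{-\xi_0/2}$. Since $\theta^2$ doubles from one stage to the next, the sum of $e^{-\xi_0/2}$ over the blocks is at most
$$Ce^{-b_\lambda/16}\le Ce^{-2m\iota}\min\{1,(\lambda\epsilon N)^{-2}\}.$$
Summing over the geometric grid $\Lambda$ gives
$$\mathbf EZ(s)\le Ce^{-2m\iota}\,\frac{\sigma^2(x_s)}{\epsilon N}.\tag{6}$$
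For $m=L$ we have $Z=0$, because $\xi\le\iota L<\xi_0$.

(**STEP 2**) *Averaging the deficits along the optimal policy.* Put $\kappa:=c/m\ge8H$ and $\rho:=1-\epsilon/(4\kappa)$. Define
$$\Phi_m:=\sum_{t\ge0}\rho^tP^tZ,\qquad u:=\min(\Phi_m,\kappa),\qquad f:=\psi(u),\quad\text{where }\psi(z):=2z-\frac{z^2}{2\kappa}.$$
By (1), the $\rho$-discounted sum of the variances under $P$ is at most $(4\kappa/\epsilon)(\nu+H\epsilon)+H^2$. Markov's inequality and (6) therefore give
$$\mathbf P\big(\Phi_m(s)>\kappa/8\big)\le Ce^{-2m\iota}\Big(\frac\nu{N\epsilon^2}+\frac H{N\epsilon}\Big)\le Ce^{-m}\varrho.\tag{7}$$

Suppose $u(s)<\kappa$. Then $u(s)\ge Z(s)+\rho Pu(s)$, so $Pu(s)-u(s)\le\epsilon/4-Z(s)$. On $[0,\kappa]$, the function $\psi$ is concave with slope in $[1,2]$. Moreover $Pf(s)=\psi(Pu(s))-\mathbf V(p(x_s),u)/(2\kappa)$ and $\mathbf V(p(x_s),f)\le4\mathbf V(p(x_s),u)$. It follows that, at the pair $x_s$,
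$$F_{4\lambda_0}(f)\le\psi(Pu(s))\le f(s)-Z(s)+\epsilon/2.\tag{8}$$

(**STEP 3**) *Concentration for $f$.* The vector $f$ takes values in $[0,2c]$. It depends on the observations of $x_s$ only through $Z(s)$, and it is $2T$-Lipschitz in that number.

Replace $Z(s)$ by each multiple of $T^{-2}$ in $[0,T]$. Each resulting vector is independent of the blocks of $x_s$. Apply Lemma 11(2) with a union bound over these values, the blocks, $s$ and $m$. With probability $1-C\delta/T$,
$$\mathrm{dev}(f)\le\iota L+1\qquad\text{on every block of every }x_s,\text{ for every }m.\tag{9}$$

(**STEP 4**) *A sub-solution.* Work on the events of (9) and Lemma 11(1). Let $w:=\kappa+h^*-f$, which takes values in $[-\kappa,\kappa]$. We claim that $w_+\le\mathfrak Lw_+$ in every episode and for every target $g\le g^*-\epsilon$.

It suffices to consider a state with $w(s)>0$ whose pair $x_s$ is past stage $0$. There $u(s)<\kappa$, so (8) holds. We have $\gamma w_+\ge w-\epsilon/4$. Monotonicity and (3) then give, for every $\lambda\in\Lambda$,
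$$\hat F_\lambda(R+\gamma w_+(S'))\ge\kappa-\epsilon/4+\hat F_{\lambda/2}(y^*)-\hat F_{2\lambda_0}(f).$$
By Lemma 11(1) and the definition of $Z$,
$$\hat F_{\lambda/2}(y^*)+\frac{b_\lambda}{\lambda n}\ge g^*+h^*(s)-\frac\epsilon4-Z(s)-\frac{2H\iota L}n .$$
By (8) and (9),
$$\hat F_{2\lambda_0}(f)\le f(s)-Z(s)+\frac\epsilon2+\frac{\iota L+1}{\lambda_0n}.$$
The two occurrences of $Z(s)$ cancel, and the term $2\iota L/(\lambda_0n)$ of the index covers both remainders. Hence $Q^m_{w_+}(x_s)\ge w(s)+g^*-\epsilon\ge w(s)+g$. Since also $w(s)\le c/m$, the claim follows. By monotonicity, the fixed point of $\mathfrak L$ is at least $w$.

(**STEP 5**) *Low targets are never rejected.* Let $m^*(s)$ be the least $m$ with $\Phi_m(s)\le c/(8m)$. It exists because $\Phi_L=0$. For that $m$ we have $w(s)\ge\kappa-H-\kappa/4\ge5\kappa/8$.

So every output $v$ of `CMVI` with a target $g\le g^*-\epsilon$ satisfies $c/v(s)\le2m^*(s)$. The same holds for any minimum of such outputs. All these vectors are balanced as soon as
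$$\frac1K\sum_{(s,a)\in\mathcal X}\big(m^*(s)^4-1\big)\le1 .$$
The left side is nonnegative. By (7), its expectation is at most $C\varrho\sum_m(m+1)^4e^{-m}\le C\varrho$. Thus, with probability $1-C\varrho$, every rejected target of scale $\epsilon$ exceeds $g^*-\epsilon$. The current target is either $1$ or a rejected target minus $\epsilon$, so it is at least $g^*-2\epsilon$. $\blacksquare$

## C Regret analysis of `CMVI-DT`

### C.1 Proof of Lemma 8, first order error

(**STEP 1**) *A bound for one step.* Drop the index $t$, and write $\ell=\ell_\epsilon$. Put
$$\theta:=\mu\sigma\sqrt{n/\iota},\qquad w:=m\ell(\mu)+\xi/\iota\ge1,\qquad\chi(\theta):=\min\{\theta^{1/2},\theta^{-2}\}.$$
We claim that
$$e\le6\mu\sigma^2+C\,\mathbf 1(\mu<\lambda_0)\,\frac{\iota w^2\chi(\theta)}{\mu n}+\frac{Cc\iota L^2}n.\tag{10}$$
Note that $\mu\sigma^2=\theta^2\iota/(\mu n)$. There are three cases.

- Suppose $\mu=\lambda_0$ or $\theta\le\mu/\lambda_0$. Take $\lambda=\lambda_0$. Then $\lambda_0\sigma^2\le\mu\sigma^2+\iota/(\lambda_0n)$. The rest is at most $Cc\iota L^2/n$, because $m,\ell\le L$ and $\xi\le\iota L$.
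- Otherwise, suppose $\theta\ge1$. Take $\lambda=\mu$ and use $32w\le\theta^2+256w^2\theta^{-2}$.
- In the remaining case $\mu<\mu/\theta<\lambda_0$. Take $\lambda\in\Lambda\cap(\mu/(2\theta),\mu/\theta]$. Then $\lambda\sigma^2\le\theta\iota/(\mu n)$ and $\ell(\lambda)\le3\ell(\mu)\theta^{-1/2}$. Hence $e\le Cw\theta^{1/2}\iota/(\mu n)$.

The last term of (10) sums to at most $C\Gamma$ over all steps. For the middle term we use
$$w^2\le10m^2\ell(\mu)^2+2(\xi/\iota)^2\mathbf 1(\xi>2\iota).$$
Group the regular steps into classes according to $(\epsilon_t,\eta_t)=(\epsilon,\eta)$, where $\bar\epsilon\le\epsilon\le\eta$. Only the classes with $\mu(\eta)<\lambda_0$ contribute, and these satisfy $1/\mu(\eta)\le512\nu/\eta$.

Within a class, $\mu$ is fixed, so $\theta$ grows geometrically with the stage of a given pair. The sum of $\chi(\theta)$ over the blocks of that pair is therefore at most $C$. Recall also that each block is used at most $4n$ times.

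(**STEP 2**) *The multipliers.* The targets of a class lie in $[g^*-2\epsilon,g^*+2\eta)$, so there are at most $4\eta/\epsilon$ of them. For each target, all vectors played with it dominate a single balanced record. Let $\bar m(x)$ be the largest multiplier used at $x$ in the class. Proposition 3(2) and the Cauchy-Schwarz inequality give
$$\sum\nolimits_x\bar m(x)^4\le128K\eta/\epsilon,\qquad\sum\nolimits_x\bar m(x)^2\le CK\sqrt{\eta/\epsilon}.$$

Put $\epsilon_*:=\sqrt{\nu/N}\le\bar\epsilon$. Then $K\iota\nu=T\epsilon_*^2$ and $\ell(\mu)^2\le C(\eta\epsilon/\epsilon_*^2)^{1/4}$. The terms $m^2\ell(\mu)^2$ of the class therefore contribute at most
$$C\,\frac{T\epsilon_*^2}\eta\Big(\frac{\eta\epsilon}{\epsilon_*^2}\Big)^{1/4}\Big(\frac\eta\epsilon\Big)^{1/2}=CT\epsilon_*^{3/2}(\eta\epsilon)^{-1/4}.$$
The sum over the scales $\eta\ge\epsilon\ge\bar\epsilon$ is at most $CT\epsilon_*=C\sqrt{\nu KT\iota}$.

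(**STEP 3**) *The large deviations.* The remaining terms sum to at most
$$Y:=C\sum_{\bar\epsilon\le\epsilon\le\eta}\frac{\iota\nu}\eta\sum_{\text{all blocks}}\Big(\frac\xi\iota\Big)^2\mathbf 1(\xi>2\iota)\,\chi\Big(\mu(\eta)\sigma\sqrt{n/\iota}\Big).$$
Only the variables $\xi$ are random here, and $\mathbf E[\xi^2\mathbf 1(\xi>2\iota)]\le C\delta$. Hence $\mathbf EY\le C\delta K\iota\nu/\bar\epsilon\le C\varrho\bar\epsilon T$. By Markov's inequality, $Y\le\bar\epsilon T/100$ with probability $1-C\varrho$. $\blacksquare$

### C.2 Proof of Lemma 9, second order error

A leave-one-out argument controls each pair separately when the stages are fixed. The stages are random, however, and a union bound over their possible orders requires a joint tail bound for all pairs. The coins provide one.

**Lemma 12 (Decoupling).** *Let $(Z_{i,b})_{i\in I,\,b\in\{0,1\}}$ be a finite family of independent variables, and let $u\ge1$. For $i\in I$ and $\omega\in\{0,1\}^I$, let $D_i(\omega)\ge0$ be a function of $(Z_{j,\omega_j})_{j\in I}$ such that*
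$$\mathbf E\big[e^{D_i(\omega)}\mid(Z_{j,\omega_j})_{j\ne i}\big]\le e^u .$$
*Let $d_i$ be the largest $d$ such that $D_i(\omega)\ge d$ for at least a fraction $e^{-u}$ of the vectors $\omega$. Then, for all $z>0$,*
$$\mathbf P\Big(\sum\nolimits_id_i>62u(|I|+z)\Big)\le e^{-z}.$$

*Proof.* (**STEP 1**) Draw a uniform $\tau\in\{0,1\}^I$, and a set $I'\subseteq I$ that contains each index independently with probability $1/u$. Call the variables $Z_{i,1-\tau_i}$ with $i\in I'$ *hidden*. For $i\in I'$, let $G_i\ge1$ be the average of $e^{D_i(\omega)}$ over the subcube
$$\Omega_i:=\{\omega:\ \omega_i=1-\tau_i,\ \ \omega_j=\tau_j\text{ for }j\in I'\setminus\{i\}\}.$$
Condition on $(I',\tau)$ and on the variables that are not hidden. Each $G_i$ then depends only on its own hidden variable and has mean at most $e^u$. So $\mathbf E\prod_{i\in I'}(G_ie^{-u})\le1$. By Jensen's inequality, the function of $Z$ given by
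$$\Psi:=\mathbf E_{I',\tau}\sum\nolimits_{i\in I'}(\log G_i-u)$$
satisfies $\mathbf Ee^\Psi\le1$. Hence $\Psi\le z$ with probability $1-e^{-z}$.

(**STEP 2**) Now fix $Z$ and $i$, and let $\mathcal E:=\{\omega:D_i(\omega)\ge d_i\}$. In one of the two half-cubes $\{\omega_i=b\}$, the set $\mathcal E$ has density $\pi\ge e^{-u}$. Condition on $i\in I'$ and $1-\tau_i=b$, and let $Y$ be the density of $\mathcal E$ in $\Omega_i$. Then $\mathbf EY=\pi$.

Two conditionally independent uniform points of $\Omega_i$ form a $(1/u)$-correlated pair in the half-cube. Lemma 15 therefore gives
$$\mathbf EY^2\le\pi^{2/(1+1/u)}\le\pi^{2-2/u}\le e^2\pi^2.$$
By the Paley-Zygmund inequality, $Y\ge\pi/2$ with probability at least $1/(4e^2)$.

So, given only $i\in I'$, we have $\log G_i\ge d_i-2u$ with probability at least $1/(8e^2)\ge1/60$. Since $\log G_i\ge0$ always,
$$\Psi\ge\frac1u\sum_i\Big(\frac{d_i-2u}{60}-u\Big).$$
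Combine this with STEP 1. $\blacksquare$

**Proof of Lemma 9.** (**STEP 1**) *Leaving one pair out.* Fix a vector of stages $\mathbf j$, a selection of blocks $\omega$, and a pair $x$ with $\mathbf j(x)\ge1$. For a scale $\epsilon$, a target $g$ and $z\in[0,c]$, replace $q_v(x)$ by the constant $z$ in $\mathfrak L$. Let $v^z_{\epsilon,g}$ be the fixed point of the resulting contraction.

This vector does not depend on the observations of $x$, and it is $T$-Lipschitz in $z$. If $v^\circ$ is the fixed point of $\mathfrak L$ and $z=q_{v^\circ}(x)$, then $v^z_{\epsilon,g}=v^\circ$. On the selected block of $x$, define
$$D_x(\mathbf j,\omega):=\max_{\epsilon,g,z}\mathrm{dev}(v^z_{\epsilon,g}-h^*),$$
where $z$ runs over the multiples of $T^{-2}$ in $[0,c]$. Proposition 3(1) and Lemma 11(2) give $\mathrm{dev}_t\le D_{X_t}(\mathbf j,\omega)+1$, where $(\mathbf j,\omega)$ describes the current episode.

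(**STEP 2**) *All doubling orders.* A *chain* is a sequence of stage vectors from $(0,\dots,0)$ to $(J,\dots,J)$ that increases one coordinate by one at each move. There are at most $K^{KJ}$ chains, and the stage vectors met by the algorithm belong to one of them.

Fix a chain and let $I:=\mathcal X\times\{1,\dots,J\}$. For $i=(x,j)$, let $Z_{i,0},Z_{i,1}$ be the two blocks of stage $j$ of $x$. A vector $\omega\in\{0,1\}^I$ then specifies a selection for every $\mathbf j$. Let $D_i(\omega)$ be the maximum of $D_x(\mathbf j,\omega)$ over the vectors $\mathbf j$ of the chain with $\mathbf j(x)=j$.

This is a maximum of at most $6T^6$ deviations, each for a vector built from blocks of other pairs. By Lemma 11(2), the hypothesis of Lemma 12 holds with $u=\iota L$. Take $z=KJ\log K+\iota L$ there. With probability $1-\delta/T$, every chain satisfies
$$\sum\nolimits_{i\in I}d_i\le CK\iota^2L^3.$$

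(**STEP 3**) *The coins.* Let $d_x(\mathbf j)$ be the upper $e^{-\iota L}$-quantile of $D_x(\mathbf j,\cdot)$, in the sense of Lemma 12. It is at most $d_{(x,\mathbf j(x))}$ for every chain through $\mathbf j$.

Given all pre-drawn observations and all earlier coins, the stage vector of an episode is determined and its coins are uniform. So $D_x(\mathbf j,\omega)>d_x(\mathbf j)$ has conditional probability less than $e^{-\iota L}$. Take a union bound over $K$ pairs and $KL$ episodes. Each stage is used at most $4n$ times, so with probability $1-C\delta/T$,
$$\sum\nolimits_t\frac{\mathrm{dev}_t}{\lambda_0n_t}\le\frac4{\lambda_0}\sum\nolimits_{i\in I}(d_i+1)\le C\Gamma.\qquad\blacksquare$$

### C.3 Proof of Lemma 10, navigation error

Let $\psi(z):=z+z^2/(4c)$. On $[0,2c]$ it is convex, has slope in $[1,2]$ and is at most $3c$. Write $V_i:=\mathbf V(p(X_i),\varphi_i)$. Then $p(X_i)\psi(\varphi_i)=\psi(p(X_i)\varphi_i)+V_i/(4c)$.

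The hypothesis reads $p(X_i)\varphi_i-\varphi_i(S_i)\ge\alpha_i-\beta_i-V_i/(32c)$. By convexity,
$$p(X_i)\psi(\varphi_i)-\psi(\varphi_i(S_i))\ge\alpha_i-2\beta_i+\frac{V_i}{8c}.$$
Sum over $i<t$. Up to $3c$ per episode, the left side is the sum of the martingale differences $p(X_i)\psi(\varphi_i)-\psi(\varphi_i(S_{i+1}))$. Their conditional variances are at most $4V_i$.

Apply Lemma 14 with $\lambda=1/(32c)$ and $z=\iota L$. It bounds this martingale by $\sum_{i<t}V_i/(8c)+32c\iota L$, for all $t$ simultaneously. The variance terms cancel, and there are at most $KL$ episodes. $\blacksquare$

### C.4 Proofs of Corollaries 5 and 6

**Corollary 5.** The chosen $c$ gives $\Gamma=\sqrt{KT}$, and $c\ge8HL$ is equivalent to $T\ge64H^2K\iota^4L^8$. So (1) follows from Theorem 4.

For (2), Theorem 4 covers every prefix of each run that meets this condition. These bounds add up to $C\sqrt{(1+\nu)KT}$. The other runs have total length at most $CH^2K\log^8(2HK)$, and their regret is at most their length. $\blacksquare$

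**Corollary 6.** Put $b:=\sqrt{T/K}/L^4$, and let $R'$ be the reward clipped to $[-b,b]$. Run `CMVI-DT`$(T,1,16L)$ on the rewards $(R'+b)/(2b)$.

If $b<2M+\mathrm{sp}(h^*)$, then $T<(2M+\mathrm{sp}(h^*))^2KL^8$, and the bound $\mathbf E[\mathrm{Reg}(T)]\le2MT$ suffices.

Otherwise, $\mathbf E|R-R'|\le\beta:=M^3/b^2\le M$. The pair $\big(\frac{g^*+\beta+b}{2b},\frac{h^*}{2b}\big)$ is then a $(\beta/b)$-solution of the rescaled model, and we may take $H=2$. To find a variance rate, let $z:=-h^*\ge0$. The Bellman equation gives $pz-z(s)\ge-2M$ at every pair, so
$$\mathrm{Var}(R'+h^*(S'))\le2M^2+2\mathbf V(p,z)\le2M^2+8M\,\mathrm{sp}(h^*)+p(2z^2)-2z(s)^2.$$
Hence $(2M^2+8M\,\mathrm{sp}(h^*))/(2b)^2$ is a variance rate of the rescaled model. Multiplying the bound of Theorem 4 by $2b$ gives
$$\mathbf E[\mathrm{Reg}(T)]\le\mathbf E\Big[T(g^*+\beta)-\sum\nolimits_{t<T}R'_t\Big]\le C\Big(\sqrt{M(M+\mathrm{sp}(h^*))KT}+bKL^4+\beta T\Big).$$
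Finally, $bKL^4=\sqrt{KT}$ and $\beta T=M^3KL^8$. $\blacksquare$

## D Standard inequalities

**Lemma 13 (Bernstein's inequality).** *Let $X_1,\dots,X_n$ be i.i.d. and centered, with variance $\sigma^2$ and $|X_i|\le b$. With probability $1-2e^{-z}$, we have $|\frac1n\sum_iX_i|\le\sigma\sqrt{2z/n}+bz/n$.*

**Lemma 14 (Freedman's inequality, linear form).** *Let $(U_i)$ be martingale differences with conditional variances $V_i$, and let $\lambda>0$ satisfy $\lambda U_i\le1$. With probability $1-e^{-z}$, we have $\sum_{i<t}U_i\le\lambda\sum_{i<t}V_i+z/\lambda$ for all $t$.*

This is Ville's inequality applied to the supermartingale $\exp\sum_{i<t}(\lambda U_i-\lambda^2V_i)$.

**Lemma 15 (Small-set expansion; O'Donnell, 2014, Section 9.5).** *Let $\omega$ be uniform on $\{0,1\}^n$. Let $\omega'$ be $\alpha$-correlated with it: each coordinate is independently copied with probability $\alpha\in[0,1]$ and resampled uniformly otherwise. If $\mathcal E\subseteq\{0,1\}^n$ has density $\pi$, then $\mathbf P(\omega\in\mathcal E,\ \omega'\in\mathcal E)\le\pi^{2/(1+\alpha)}$.*
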